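\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}
\title{Transport Exponents and an Arcsine Law for the\\ Stochastic Airy Operator on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic Airy operator on the whole line is the Schr\"odinger operator with a white noise potential of strength $\kappa$ in a uniform electric field $F>0$. Its spectrum is known to be pure point if $\nu=\kappa^2/(2F)>1$, and singular continuous otherwise. We determine how fast wave packets spread. For compactly supported states with a smooth cutoff to bounded energies, the time averaged $p$-th moment of the position grows almost surely with the exponent $(2p-(\sqrt\nu-1)_+^2)_+$. Its expectation grows with the exponent $(2p-(\nu-1)_+^2/(4\nu))_+$. At the critical field $\nu=1$, for any non-random initial state, the distribution of $\log|x|/(2\log T)$, averaged over times of order $T$, converges in probability to the arcsine law.
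\end{abstract}

\section{Introduction.}

In \cite{RRV}, Ram\'irez, Rider and Vir\'ag described the spectral edge of the $\beta$-ensemble by the stochastic Airy operator $-d^2/dx^2+x+\frac2{\sqrt\beta}B'(x)$ on the half-line, where $B$ is a Brownian motion. Minami \cite{M2} realized it as a self-adjoint generalized Sturm-Liouville operator. Using his earlier work \cite{M1}, he also treated the same expression on the whole line. After a reflection and a change of scale, it becomes
\begin{equation}
H=-\frac{d^2}{dx^2}+\kappa B'(x)-Fx\quad\mbox{in }L^2(\R),\qquad
\nu:=\frac{\kappa^2}{2F}=\frac2\beta\ ,
\label{H}
\end{equation}
with $\kappa,F>0$. By Theorems 2 and 4 of \cite{M2}, the following hold with probability one. The expression $H$ is of limit point type at $\pm\infty$, and its Dirichlet restriction to $(-\infty,0]$ has discrete spectrum. The spectrum of $H$ is $\R$. It is pure point if $\nu>1$, and purely singular continuous if $\nu\le1$.

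The question behind this transition is how an electron moves in a disordered wire under an electric field. Without noise, it covers a distance $Ft^2$ in time $t$. With noise, the spectral type does not determine the rate of spreading, and the purpose of this paper is to compute that rate.

For an initial state $\psi_0$, let $\psi_t=e^{-itH}\psi_0$, and let
\begin{equation}
m_T(dx)=\Bigl(\frac1T\int_0^\infty e^{-t/T}|\psi_t(x)|^2dt\Bigr)dx
\end{equation}
be the time averaged distribution of the position. By a {\em wave packet} we mean a state $\psi_0=f(H)\psi$, where $f\in C_0^\infty(\R)$, the function $\psi\in L^2(\R)$ has compact support, and neither $f$ nor $\psi$ is zero. Set
\begin{equation}
\sigma=(\sqrt\nu-1)_+^2\ ,\qquad \bar\sigma=\frac{(\nu-1)_+^2}{4\nu}\ .
\end{equation}
Both numbers vanish for $\nu\le1$, while $0<\bar\sigma<\sigma<\nu-1$ for $\nu>1$.

\begin{thm}
Let $\kappa,F>0$. With probability one, for every wave packet and every $p>0$,
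$$\lim_{T\to\infty}\frac{\log\int(1+|x|)^p\,m_T(dx)}{\log T}=(2p-\sigma)_+\ .$$
If $f$ and $\psi$ are non-random, then
$$\lim_{T\to\infty}\frac{\log\E\int(1+|x|)^p\,m_T(dx)}{\log T}=(2p-\bar\sigma)_+\ .$$
\end{thm}

The same numbers describe the largest mass ever found far from the origin.

\begin{thm}
Let $P(X)=\sup_{t\in\R}\int_{|x|>X}|\psi_t(x)|^2dx$. With probability one, every wave packet satisfies $P(X)=X^{-\sigma/2+o(1)}$ as $X\to\infty$. If $f$ and $\psi$ are non-random, then $\E P(X)=X^{-\bar\sigma/2+o(1)}$.
\end{thm}

Moments are governed by the fastest part of the state. The next theorem describes its bulk. At the critical field, the bulk is spread over all the scales $T^{2a}$, $0<a<1$.

\begin{thm}
Let $\psi_0$ be any non-random unit vector in $L^2(\R)$. As $T\to\infty$, the distribution of $\log(1+|x|)/(2\log T)$ under $m_T$ converges weakly, in probability, to $\delta_0$ if $\nu>1$, to $\delta_1$ if $\nu<1$, and to the arcsine law if $\nu=1$. Thus for $F=\kappa^2/2$ and $0<a<1$,
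$$m_T\bigl(\{|x|\le T^{2a}\}\bigr)\longrightarrow\frac2\pi\arcsin\sqrt a\quad\mbox{in probability.}$$
\end{thm}

The transition, together with a power law for the averaged density, was predicted by Prigodin \cite{P}. The statements about $\bar\sigma$ should be regarded as rigorous counterparts of that prediction. For the random Kronig-Penney model, the transition was proved by Delyon, Simon and Souillard \cite{DSS} and located exactly by Frank and Larson \cite{FL}. A similar transition occurs for random potentials decaying like $|x|^{-1/2}$ \cite{KLS}. For those potentials, Kiselev and Last \cite{KL} proved almost ballistic transport in the continuous regime, and Christ and Kiselev \cite{CK} discussed an analogue for Stark operators. The case $\nu<1$ of our theorems is of the same nature.

In the pure point regime of the decaying model, Germinet, Kiselev and Tcheremchantsev \cite{GKT} derived lower bounds on moments from the growth of transfer matrices at almost every energy. For (\ref{H}), this corresponds to the exponent $2p-\nu$. To our knowledge, neither the exact almost sure exponents in the pure point regime nor the critical limit law was known for any of these models.

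The two exponents have the following origin. Consider the solution of $Hu=\la u$ which decays at $-\infty$. Its squared amplitude at $x=\tau^2$ is typically $\tau^\nu$. With probability about $\tau^{-\nu\gamma^2}$, it is $\tau^\alpha$ instead, where $\alpha=\nu(1-2\gamma)$. Such energies carry a mass $\tau^{-\nu\gamma^2-\alpha}=\tau^{-\nu(1-\gamma)^2}$ to the distance $\tau^2$, provided $\alpha\ge-1$. Optimizing in $\gamma$ gives $\bar\sigma$. A single sample, however, contains only about $\tau$ independent energies. This imposes $\nu\gamma^2\le1$ and gives $\sigma$. It is an instance of the freezing phenomenon of Derrida and Spohn \cite{DS}.

In \S2 we study the solutions and the spectral measure. The upper bounds in Theorems 1 and 2 are proved in \S3, and the lower bounds in \S4. Theorem 3 is proved in \S5.

\section{Solutions and the spectral measure.}

By scaling we assume $F=1$, so that $\kappa^2=2\nu$. As in \cite{M2}, the equation $Hv=g$ is understood with $v$ and $v'-\kappa Bv$ absolutely continuous. Then $v'$ is continuous and Green's formula holds. Its boundary term at $+\infty$ or $-\infty$ vanishes if the functions and their images under $H$ are square integrable there.

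Let $\F_\tau$ be generated by $B(x)$, $x\le\tau^2$. Take the solution of $Hu=zu$ which is square integrable at $-\infty$ and equals $1$ at $0$. Multiply it by a Weierstrass product over the Dirichlet eigenvalues on $(-\infty,0]$. This gives non-trivial solutions $u_z$ with $\F_0$-measurable data at $0$. They are real for real $z$, and entire in $z$, also as elements of $L^2(-\infty,x)$. Up to normalization and reflection, $u_z$ is the stochastic Airy function of \cite{LP}.

By Weyl-Titchmarsh theory \cite{EGNT}, there is a locally finite measure $\mu$ with the following property. The transform $\hat\varphi(\la)=\int\varphi u_\la\,dx$, defined for $\varphi\in L^2(\R)$ vanishing near $+\infty$, extends to a unitary map onto $L^2(\mu)$ which turns $H$ into multiplication by $\la$. We have ${\rm supp}\,\mu=\R$, and $\mu(\{\la\})=\|u_\la\|^{-2}$ at an eigenvalue.

We write $\|v\|_S$ and $\|v\|_{\le x}$ for the $L^2$-norms over $S$ and $(-\infty,x]$, and set
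$$|v|_x^2=x^{1/2}|v(x)|^2+x^{-1/2}|v'(x)|^2,\qquad \Delta_j=[4^j,4^{j+1}],$$
$$r_\la(\tau)=|u_\la|_{\tau^2}\ ,\qquad \rho_j(\la)=2^jr_\la(2^j)^2 .$$
Note that
\begin{equation}
|vw'-v'w|(x)\le|v|_x|w|_x\ ,\qquad \|v\|^2_{\Delta_j}\le2^{j+1}\max_{\Delta_j}|v|_x^2\ .
\label{triv}
\end{equation}

Fix a bounded open interval $I$, and $j_0\ge1$ with $x_0:=4^{j_0}\ge2\sup_I|\la|$. When $f$ and $\psi$ are given, we take ${\rm supp}f\subset I$ and ${\rm supp}\,\psi\subset(-\infty,x_0]$. Countably many choices of $(I,j_0)$ cover all wave packets. The letter $C$ denotes constants, and $A$ denotes finite random constants. Both may depend on the fixed parameters, but not on $\la\in I$, $j$, $n$, $t$ or $T$.

\subsection{Pr\"ufer variables.}

For $\la\in I$ and $x\ge x_0$, put $k=k_\la=\sqrt{x+\la}$, and write $k^{1/2}u_\la=R\sin\theta$ and $k^{-1/2}u_\la'=R\cos\theta$ with $\theta=\theta_\la$. Then $R=|u_\la|_x(1+O(1/x))$. It\^o's formula gives
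\begin{align}
d\log R^2&=\frac\kappa k\sin2\theta\,dB+\frac{\nu-(1+2\nu)\cos2\theta+\nu\cos4\theta}{2k^2}\,dx,\label{R}\\
d\theta&=\Bigl(k+\frac{\sin2\theta}{4k^2}+\frac{2\nu}{k^2}\sin^3\theta\cos\theta\Bigr)dx-\frac\kappa k\sin^2\theta\,dB.\label{theta}
\end{align}
Given a starting point $s\ge2^{j_0}$, let
$$M_\la(\tau)=\int_{s^2}^{\tau^2}\frac\kappa{k_\la}\sin2\theta_\la\,dB\qquad(\tau\ge s).$$
Call a probability measure $\Q$ {\em admissible} if, under $\Q$, the process $B$ on $[s^2,\infty)$ is a Brownian motion with an adapted drift bounded by $Cx^{-1/2}$. For $\ep\le1$, the symbol $\Rem(\ep)$ stands for a process on $[s,\infty)$ such that
$$\E^{\Q}\bigl[\exp(c\sup_\tau|\Rem(\ep)|)\bigm|\F_s\bigr]\le1+C_c\,\ep$$
for every $c>0$ and every admissible $\Q$. The constants do not depend on $s$.

\begin{lemma}
For $\la,\la'\in I$ we have
$$\log\frac{r_\la(\tau)^2}{r_\la(s)^2}=M_\la(\tau)+\nu\log\frac\tau s+\Rem(1/s),\qquad
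\langle M_\la\rangle(\tau)=2\nu\log\frac\tau s+\Rem(1/s).$$
If $s|\la-\la'|\ge1$, then $\langle M_\la,M_{\la'}\rangle=\Rem\bigl(1/(s|\la-\la'|)\bigr)$.
\end{lemma}

\pf By (\ref{R}), it suffices to estimate the integrals $\int_{s^2}^{\tau^2}we^{i\vartheta}dx$. Here $w$ is $k_\la^{-2}$ or $(k_\la k_{\la'})^{-1}$, and $\vartheta$ is $2\theta_\la$, $4\theta_\la$ or $2(\theta_\la\pm\theta_{\la'})$. By (\ref{theta}),
$$d\vartheta=b\,dx+O(1/x)dx+O(x^{-1/2})dB,$$
where $b$ is $2k_\la$, $4k_\la$ or $2(k_\la\pm k_{\la'})$ respectively. Note that $k_\la-k_{\la'}=(\la-\la')/(k_\la+k_{\la'})$. In each case, therefore, $g=w/b$ satisfies $|g'|\le C|g|/x$ and $|g|\le C\ep sx^{-1/2}$, with the value of $\ep$ in the statement. Now
$$iwe^{i\vartheta}dx=d(ge^{i\vartheta})+O(|g|/x)dx+O(|g|x^{-1/2})dB .$$
So under an admissible $\Q$, the integral is the sum of a process bounded by $C\ep$ and a martingale with total quadratic variation at most $C\ep^2$. \epf

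For $\gamma\in\R$, let $Z_\la$ and $Z_{\la,\la'}$ be the exponential martingales of $-\gamma M_\la$ and $-\gamma(M_\la+M_{\la'})$. By Girsanov's theorem, they are the density processes of admissible measures $\Q_\la$ and $\Q_{\la,\la'}$. Lemma 1 yields
\begin{align}
\bigl(r_\la(s)/r_\la(\tau)\bigr)^{2\gamma}&=(\tau/s)^{-\nu\gamma(1-\gamma)}Z_\la(\tau)\,e^{\Rem(1/s)},\label{Z1}\\
Z_\la Z_{\la'}&=Z_{\la,\la'}\,e^{\Rem(1/(s|\la-\la'|))}\qquad(s|\la-\la'|\ge1).\label{Z2}
\end{align}
Under $\Q_\la$, the process $\tilde M_\la=M_\la+\gamma\langle M_\la\rangle$ is a martingale, and
\begin{equation}
\begin{split}
\log\bigl(r_\la(\tau)^2/r_\la(s)^2\bigr)&=\tilde M_\la(\tau)+\nu(1-2\gamma)\log(\tau/s)+\Rem(1/s),\\
\log Z_\la(\tau)&=-\gamma\tilde M_\la(\tau)+\nu\gamma^2\log(\tau/s)+\Rem(1/s).
\end{split}
\label{tilt}
\end{equation}

\subsection{Averages of the spectral measure.}

\begin{lemma}
Let $\tau\ge2^{j_0}$. If $\psi\in L^2(\R)$ vanishes on $(x_0,\infty)$, then
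\begin{equation}
\int_\R\frac{|\hat\psi(\la)|^2}{\pi r_\la(\tau)^2}\,d\la=\|\psi\|^2 .
\label{mass}
\end{equation}
If $h\ge0$ is a random function of one or two energies, jointly measurable with respect to $\F_\tau$ and the Borel sets, then
\begin{align}
\E\int_Ih\,d\mu&\le\Bigl(1+\frac C\tau\Bigr)\E\int_I\frac{h\,d\la}{\pi r_\la(\tau)^2}\ ,\label{av1}\\
\E\iint h\,d\mu\,d\mu&\le\Bigl(1+\frac C{\tau\eta}\Bigr)\E\iint\frac{h\,d\la\,d\la'}{\pi^2r_\la(\tau)^2r_{\la'}(\tau)^2}\ .\label{av2}
\end{align}
The double integrals are over $\{(\la,\la')\in I^2;\ |\la-\la'|>\eta\}$, where $\tau\eta\ge1$.
\end{lemma}

\pf We first recall Carmona's formula \cite{Ca}. At $x=\tau^2$, write
$$(x^{1/4}u_\la,\ x^{-1/4}u_\la')=r_\la(\tau)(\sin\vartheta,\cos\vartheta).$$
Green's formula gives $\partial_\la\vartheta=\|u_\la\|^2_{\le x}/r_\la(\tau)^2$. The operator on $(-\infty,x]$ with the boundary condition $\vartheta\equiv\vartheta_0$ (mod $\pi$) has the spectral weight $\|u_\la\|_{\le x}^{-2}$ at each eigenvalue. So the average of its spectral measure over $\vartheta_0\in[0,\pi)$ is $d\la/(\pi r_\la(\tau)^2)$. This proves (\ref{mass}).

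By the limit point property, the spectral measures of any compactly supported vector for these operators converge weakly, as $\tau\to\infty$, to its spectral measure for $H$. Hence $d\la/(\pi r_\la(\tau)^2)\to\mu$ vaguely.

By (\ref{Z1}) with $\gamma=1$, we have $\E[r_\la(\tau')^{-2}|\F_\tau]\le(1+C/\tau)r_\la(\tau)^{-2}$ for all $\tau'\ge\tau$. Fatou's lemma now gives (\ref{av1}) for $h=1_{\Omega'}\chi(\la)$, where $\Omega'\in\F_\tau$ and $\chi\ge0$ is continuous with compact support in $I$. The general case follows by a monotone class argument, after restricting to events on which $\sup_Ir_\la(\tau)^{-2}$ is bounded. The proof of (\ref{av2}) is the same, using also (\ref{Z2}). \epf

\subsection{Estimates on the blocks $\Delta_j$.}

Let $\chi$ be smooth, real and supported in a bounded interval $J$, and let $q_J$ be the oscillation of $\kappa B$ on $J$. Integration by parts bounds the contribution of $\kappa B'$ to the quadratic form of $\chi v$ by $2q_J\|\chi v\|\|(\chi v)'\|$. Therefore
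\begin{equation}
\frac12\|(\chi v)'\|^2-\int(x+2q_J^2)|\chi v|^2dx\le{\rm Re}\,(Hv,\chi^2v)+\|\chi'v\|^2 .
\label{cacc}
\end{equation}
Let $\Phi_\la(x,y)$ be the transfer matrix of $Hv=\la v$, acting on $(x^{1/4}v,x^{-1/4}v')$. Its determinant is $1$. Let $L_j^*$ be the supremum of $\|\Phi_\la(x,y)\|$ over $\la\in I$ and $x,y\in[x_0,4^{j+1}]$.

\begin{lemma}
There are random variables $K_j(\la)\ge1$, $j\ge j_0$, $\la\in I$, with the following properties.
\begin{description}
\item[(i)] If $(H-\la)v=g$ on $\Delta_j$, then
\begin{align}
\max_{\Delta_j}|v|_x&\le K_j(\la)\bigl(\min_{\Delta_j}|v|_x+2^{j/2}\|g\|_{\Delta_j}\bigr),\label{K1}\\
2^{j/2}\min_{\Delta_j}|v|_x&\le K_j(\la)\bigl(\|v\|_{\Delta_j}+\|g\|_{\Delta_j}\bigr).\label{K2}
\end{align}
\item[(ii)] If $\Q$ is admissible and $2^j\ge s$, then $\E^\Q[K_j(\la)^p|\F_{2^j}]\le C_p$ for all $p\ge1$.
\item[(iii)] Let $K(n)=\max_{j\le n}\sup_{\la\in I}K_j(\la)$. Then $\E K(n)^p\le C_p2^n$ and $\E(L_n^*)^p\le C_p^n$ for all $p\ge1$. In particular, $K(n)=2^{o(n)}$ almost surely, and each $L^p$-norm of $K(n)$ is $2^{o(n)}$.
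\end{description}
\end{lemma}

\pf Let $L_j(\la)=\max_{x,y\in\Delta_j}\|\Phi_\la(x,y)\|$. Divide $\Delta_j$ into unit intervals $J$, and set
$$K_j(\la)=CL_j(\la)\bigl(1+2^{-j}\max_Jq_J\bigr).$$
Then (\ref{K1}) follows from the variation of constants formula. By (\ref{cacc}), the integral of $|v'|^2$ over the middle third of $J$ is at most $C(4^j+q_J^2)\|v\|_J^2+C\|g\|_J^2$. Integrating $x^{-1/2}|v|_x^2=|v|^2+|v'|^2/x$ over all the middle thirds gives (\ref{K2}).

Equation (\ref{R}) holds for every real solution with prescribed data at $4^j$. Under $\Q$, its total drift and quadratic variation on $\Delta_j$ are bounded. So all the conditional moments of $L_j(\la)$ are bounded. The same holds for $2^{-j}\max q_J$, because there are $3\cdot4^j$ intervals. This proves (ii).

Variation of constants also gives $|\partial_\la L_j|\le2^{j+1}L_j^2$ almost everywhere. Hence $\sup_IL_j^p\le C_p2^j\int_IL_j^{p+1}d\la$, and the bound on $K(n)$ follows. The same argument applies on $[x_0,4^{n+1}]$. There $\|\Phi_\la\|\le\prod_{j\le n}L_j(\la)$, whose $p$-th moment is at most $C_p^n$ by successive conditioning. \epf

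The next lemma is deterministic. It tells us how far $u_z$ stays close to $u_\la$.

\begin{lemma}
There is an $\F_{2^{j_0}}$-measurable $A$ with the following property. Suppose that $\la\in I$, $\Lambda\ge2^n$, and
\begin{equation}
\|u_\la\|^2_{\le4^j}\le\Lambda\,r_\la(2^j)^2\qquad(j_0\le j<n).
\label{Lam}
\end{equation}
If $z\in\mathbf C$ and $\ep:=AnK(n)^6\Lambda|z-\la|\le1$, then for $x_0\le x\le4^n$,
$$|u_z-u_\la|_x\le\ep|u_\la|_x\ ,\qquad\|u_z-u_\la\|_{\le x}\le\ep\|u_\la\|_{\le x}\ .$$
\end{lemma}

\pf Write $u=u_\la$, $v=u_z$, $\zeta=|z-\la|$ and $K=K(n)$. Let $c_j\in\mathbf C$ minimize $|v-c_ju|_{4^j}$. By analyticity, there is an $\F_{2^{j_0}}$-measurable $A_0$ such that $|c_{j_0}-1|\le A_0\zeta$, and such that both inequalities hold at $x_0$ with $A_0\zeta$ in place of $\ep$.

Suppose that the conclusion holds up to $4^j$. Then $|c_j|\le2$ and $\|v\|_{\le4^j}\le2\|u\|_{\le4^j}$. Put $w=v-c_ju$. By Green's formula and (\ref{Lam}),
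$$|w|_{4^j}=\frac{|uv'-u'v|(4^j)}{|u|_{4^j}}\le2\zeta\Lambda|u|_{4^j}\ .$$
Moreover, $(H-\la)w=(z-\la)(w+c_ju)$. So (\ref{K1}) and (\ref{triv}) give
$$\max_{\Delta_j}|w|_x\le K\zeta\Lambda\bigl(2|u|_{4^j}+\max_{\Delta_j}|w|_x+2K|u|_{4^j}\bigr).$$
We may assume $K\zeta\Lambda\le1/2$. It follows that $|w|_x\le8K^3\zeta\Lambda|u|_x$ on $\Delta_j$, and in particular $|c_{j+1}-c_j|\le8K^3\zeta\Lambda$. Summing these increments, we get
$$|v-u|_x\le(A_0+8nK^3\Lambda)\zeta|u|_x\qquad(x_0\le x\le4^{j+1}).$$
Finally, Lemma 3 (i) gives $2^i\max_{\Delta_i}|u|_y^2\le2K^6\|u\|^2_{\Delta_{i-1}}$ for $i>j_0$. After enlarging $A_0$, we therefore have $\int_{x_0}^x|u|_y^2\,y^{-1/2}dy\le A_0K^6\|u\|^2_{\le x}$. For a suitable $A$, both inequalities follow up to $4^{j+1}$. \epf

\section{Upper bounds.}

Throughout this section, $\psi_0=f(H)\psi$ is a wave packet. We first show that it cannot move far against the field, nor much faster than a free particle.

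\begin{lemma}
\begin{description}
\item[(i)] For $p>0$, we have $\sup_t\int_{-\infty}^0|x|^p|\psi_t|^2dx\le CA_p$, where $A_p$ is integrable and does not depend on $f$ or $\psi$.
\item[(ii)] For every integer $m\ge1$ and all $j\ge j_0$,
$$\|\psi_t\|_{\Delta_j}\le C_m(1+|t|)^{m+2}\bigl(K(j)^22^{-j}\bigr)^m .$$
\end{description}
\end{lemma}

\pf (i) Let $J=[-l-1,-l]$ and $J'=[-l-2,-l+1]$. By (\ref{cacc}),
$$l\|v\|_J^2\le C(1+q_{J'}^2)\bigl(\|v\|_{J'}^2+\|Hv\|^2_{J'}\bigr).$$
The norms $\|H^i\psi_t\|$ are bounded in terms of $i$, $f$ and $\psi$. Iterating $m$ times, we get $\|\psi_t\|_J^2\le C(1+q_{J''}^2)^ml^{-m}$ for $l\ge2m$, where $J''$ is the $m$-neighbourhood of $J$. Take $m>p+1$ and sum over $l$.

(ii) Let ${\rm Re}\,z\in I$, $0<\ep=|{\rm Im}\,z|\le1$, and $v=(H-z)^{-1}\psi$. For $x\ge x_0$, Green's formula gives $\ep\int_x^\infty|v|^2\le|v|_x^2$. Hence by (\ref{K2}),
$$\int_{4^{i+1}}^\infty|v|^2\le\frac{4K(i)^2}{2^i\ep}\int_{4^i}^\infty|v|^2 .$$
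Iterating $2m$ times gives $\|v\|_{\Delta_j}\le C_m\ep^{-m-1}(K(j)^22^{-j})^m$. For $j<j_0+2m$, this bound is trivial.

Now apply the Helffer-Sj\"ostrand formula (\cite{Da}, \S2.2) to $g(\la)=e^{-it\la}f(\la)$. It expresses $g(H)$ as an integral of $(H-z)^{-1}$ over $I\times[-1,1]$, against a density bounded by $C_m\|g\|_{C^{m+2}}|{\rm Im}\,z|^{m+1}$. \epf

\begin{prop}
With probability one, every wave packet satisfies
$$\sup_t\|\psi_t\|^2_{\Delta_j}\le2^{-j\sigma+o(j)}.$$
If $f$ and $\psi$ are non-random, then $\E\sup_t\|\psi_t\|^2_{\Delta_j}\le2^{-j\bar\sigma+o(j)}$.
\end{prop}

\pf We may assume $\nu>1$. Put $N_j=\sum_{i=j_0}^j\rho_i$ and $K=K(j)$.

{\em Step 1.} We claim that
\begin{equation}
\sup_t\|\psi_t\|^2_{\Delta_j}\le Cj^2K^6\int_I|\hat\psi|^2\,\frac{\rho_j}{N_j}\,d\mu\ .
\label{key}
\end{equation}
Let $j_0\le i\le j$, let $J\subset I$ be an interval of length at most $2^{-j}$, and let $v$ be a unit vector in the range of $1_J(H)$. Then $\|(H-\la)v\|\le2^{-i}$ for $\la\in J$. So Lemma 3 (i) gives $2^{i/2}|v|_{4^i}\le3K^2$. Now $v(x)=\int_J\hat v(\la)u_\la(x)\,d\mu$, and the same formula holds for the derivatives. By duality, $\int_J\rho_i\,d\mu\le18K^4$. Hence
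\begin{equation}
\int_JN_j\,d\mu\le18jK^4 .
\label{trace}
\end{equation}
On the other hand, Green's formula, (\ref{triv}) and (\ref{K1}) give
$$\Bigl|\int_{\Delta_j}u_\la u_{\la'}dx\Bigr|\le CK^2\,\frac{\rho_j(\la)^{1/2}\rho_j(\la')^{1/2}}{1+2^j|\la-\la'|}\ .$$
Insert this into the eigenfunction expansion of $\|\psi_t\|^2_{\Delta_j}$, and divide $I$ by the points of $2^{-j}\mathbf Z$ into consecutive intervals $J_l$. The matrix $(1+|l-l'|)^{-1}$ has norm at most $Cj$. Therefore
$$\|\psi_t\|^2_{\Delta_j}\le CjK^2\sum_l\Bigl(\int_{J_l}|\hat\psi|\rho_j^{1/2}d\mu\Bigr)^2 .$$
The Schwarz inequality and (\ref{trace}) now give (\ref{key}).

{\em Step 2.} Let $\phi(b)=b-\nu b(1-b)$. Let $w(\la)\ge0$ be $\F_{2^{j_0}}$-measurable, and let $j_0\le i\le j$. Apply (\ref{av1}) at $\tau=2^j$. Then apply (\ref{Z1}) on $[2^i,2^j]$ with $\gamma=1-b$, and on $[2^{j_0},2^i]$ with $\gamma=1-a$. The result is
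\begin{equation}
\E\Bigl[\int_Iw\rho_i^a\Bigl(\frac{\rho_j}{\rho_i}\Bigr)^bd\mu\Bigm|\F_{2^{j_0}}\Bigr]
\le C2^{i\phi(a)+(j-i)\phi(b)}\int_I\frac{w\rho_{j_0}^a\,d\la}{r_\la(2^{j_0})^2}\ .
\label{mom}
\end{equation}
Note also that $\rho_j/N_j\le\min(1,\rho_j/\rho_i)$.

Take $w=|\hat\psi|^2$, $i=j_0$, $a=0$ and $b=(\nu-1)/(2\nu)$, so that $\phi(b)=-\bar\sigma$. By (\ref{mom}) and (\ref{mass}), the integral in (\ref{key}) has expectation at most $C2^{-j\bar\sigma}$. This integral is also bounded by $\|\psi\|^2$. By Lemma 3 (iii), $\E[K^6;K>2^{\delta j}]$ decays faster than any power of $2^{-j}$, for each $\delta>0$. This proves the second assertion.

{\em Step 3.} Since $\hat\psi$ is bounded on $I$, the first assertion reduces to an estimate of $D_j=\int_I(\rho_j/N_j)d\mu$. Let $q=\nu^{-1/2}<1$, so that $\phi(1-q)=-q\sigma$. The measure $\mu$ is purely atomic, with weights $\|u_\la\|^{-2}$. Subadditivity of the $q$-th power therefore gives
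$$D_j^q\le\int_I\|u_\la\|^{2(1-q)}(\rho_j/N_j)^q\,d\mu\ .$$
Fix $0<\delta<q\sigma$. By Lemma 3, almost surely $\|u_\la\|^2\le A\sum_{i\ge j_0}2^{\delta i}\rho_i(\la)$ for all $\la\in I$. Hence $D_j^q\le AU_j$, where
$$U_j=\sum_{i\ge j_0}2^{\delta i}\int_I\rho_i^{1-q}(\rho_j/N_j)^q\,d\mu\ .$$

We estimate the conditional expectation of each integral by (\ref{mom}). For $i\ge j$, we use $\rho_j/N_j\le1$ and get the bound $A2^{-iq\sigma}$. For $i<j$, we use $(\rho_j/N_j)^q\le(\rho_j/\rho_i)^b$ with $b=\min(q,1-q)$. Since $b(1-b)=q(1-q)$, we have $\phi(b)\le\phi(1-q)$, and we get the bound $A2^{-jq\sigma}$. Thus
$$\E[U_j|\F_{2^{j_0}}]\le A2^{-j(q\sigma-\delta)}.$$
By Markov's inequality and the Borel-Cantelli lemma, almost surely $U_j\le2^{-j(q\sigma-2\delta)}$ for large $j$. As $\delta$ is arbitrary, $D_j\le2^{-j\sigma+o(j)}$. \epf

The upper bounds in Theorem 2 are trivial for $\nu\le1$. For $\nu>1$, they follow by summing over $j$ and using Lemma 5 (i).

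For Theorem 1, split $\sum_j4^{jp}\|\psi_t\|^2_{\Delta_j}$ at $2^j=(2+|t|)^{1+\delta}$. Use Proposition 1 below this point, and Lemma 5 (ii) with large $m$ above it. Together with Lemma 5 (i), this gives
\begin{equation}
\int(1+|x|)^p|\psi_t|^2dx\le|t|^{(2p-\sigma)_++o(1)}\qquad(|t|\to\infty)
\label{fixed}
\end{equation}
almost surely. It gives the same bound for the expectation, with $\bar\sigma$ in place of $\sigma$. Averaging over $t$ yields the upper bounds in Theorem 1.

\section{Lower bounds.}

The use of the resolvent at exceptional energies follows \cite{DT,GKT}. The energies we need are random. We produce them by a truncated second moment argument, as in the theory of multiplicative chaos \cite{Be}.

Fix $\gamma\in(0,1]$ with $\alpha:=\nu(1-2\gamma)\ge-1$, a small $\delta>0$, and a starting point $s$. Let $G(\tau)$ be the set of $\la\in I$ such that, for all $\tau'\in[s,\tau]$,
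\begin{equation}
\Bigl|\log\frac{r_\la(\tau')^2}{r_\la(s)^2}-\alpha\log\frac{\tau'}s\Bigr|\le\delta\log\tau',\qquad
\Bigl|\log Z_\la(\tau')-\nu\gamma^2\log\frac{\tau'}s\Bigr|\le\delta\log\tau' .
\label{good}
\end{equation}
We write $|S|$ for the Lebesgue measure of a set $S$.

\begin{lemma}
Let $I'\subset I$ be a non-empty open interval.
\begin{description}
\item[(i)] If $s$ is large, then $\E\bigl[|G(\tau)\cap I'|\bigm|\F_s\bigr]\ge\frac12|I'|\,\tau^{-\nu\gamma^2-\delta}$ for all $\tau\ge s$.
\item[(ii)] If $\nu\gamma^2+\delta<1$, then almost surely there is an integer $s$ for which
$$\liminf_{n\to\infty}2^{n(\nu\gamma^2+\delta)}|G(2^n)\cap I'|>0 .$$
\end{description}
\end{lemma}

\pf Apply Doob's inequality to $\tilde M_\la$ on each of the ranges $2^l\log s\le\log\tau'\le2^{l+1}\log s$, $l\ge0$. By (\ref{tilt}) and Lemma 1, we obtain
$$\Q_\la(\la\notin G(\tau)\,|\,\F_s)\le C/\log s\ ,$$
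uniformly in $\tau$. So the non-negative supermartingale
$$Y(\tau)=\int_{G(\tau)\cap I'}Z_\la(\tau)\,d\la$$
satisfies $\E[Y(\tau)|\F_s]\ge(1-C/\log s)|I'|$. Since
\begin{equation}
Y(\tau)\le\tau^{\nu\gamma^2+\delta}|G(\tau)\cap I'|\ ,
\label{Y}
\end{equation}
assertion (i) follows.

For (ii), put $\eta=|\la-\la'|$. If $\eta\ge1/s$, then $\E[Z_\la(\tau)Z_{\la'}(\tau)]\le1+C/(s\eta)$ by (\ref{Z2}). If $0<\eta<1/s$, let $s'=\min(\tau,1/\eta)$. When $s'<\tau$, we condition on $\F_{s'}$ and use (\ref{Z2}) with the starting point $s'$. In either case,
$$\E[Z_\la(\tau)Z_{\la'}(\tau);\la\in G(\tau)]\le C\,\E[Z_\la(s')Z_{\la'}(s');\la\in G(s')]\le C\eta^{-\nu\gamma^2-\delta}.$$
The right hand side is integrable near $\eta=0$. Hence $\E Y(\tau)^2\le|I'|^2+o(1)$ as $s\to\infty$, uniformly in $\tau$. It follows that $\sup_\tau\E(Y(\tau)-|I'|)^2\to0$ as $s\to\infty$. By Fatou's lemma, the almost sure limit of $Y(2^n)$ is positive with a probability which tends to one as $s\to\infty$. Now (ii) follows from (\ref{Y}). \epf

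\begin{prop}
Define $n=n(T)$ by $2^n\le T^{1-4\delta}<2^{n+1}$. For a wave packet with non-random $f$ and $\psi$,
$$\E\,m_T(\Delta_{n-1})\ge T^{-\nu(1-\gamma)^2-7\delta}$$
for all large $T$. If $\nu\gamma^2+\delta<1$, then with probability one, for every wave packet, $m_T(\Delta_{n-1})$ itself satisfies this bound for all large $T$.
\end{prop}

\pf Let $\Xi=\sum_{j\ge j_0}16^jL_j^*\|\psi_0\|_{\Delta_j}$. By Lemmas 3 (iii) and 5 (ii), almost surely $\Xi$ is finite for all wave packets. For non-random $f$ and $\psi$, it has moments of all orders. In particular, $\int u_\la\psi_0\,dx$ converges uniformly in $\la\in I$. It equals $f(\la)\hat\psi(\la)$ for $\mu$-almost every $\la\in I$, and hence everywhere in $I$ by continuity.

The function $\hat\psi$ is entire and not identically zero. So there are $c>0$ and an interval $I'\subset I$ with rational endpoints on which $|f\hat\psi|\ge c$. Suppose for the moment that
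\begin{equation}
K(n)\le T^{\delta/10},\qquad\Xi\le T^{\delta/10}.
\label{reg}
\end{equation}
In the next two paragraphs, the random constants and the meaning of ``large $T$'' depend on the sample only through $c$ and $\F_s$.

Let $\la\in G(2^n)\cap I'$, $z=\la+i/(2T)$ and $v=(H-z)^{-1}\psi_0$. By (\ref{good}),
$$A^{-1}\tau^{\alpha-\delta}\le r_\la(\tau)^2\le A\tau^{\alpha+\delta}\qquad(2^{j_0}\le\tau\le2^n).$$
Since $\alpha\ge-1$, it follows that $\|u_\la\|^2_{\le\tau^2}\le A\tau^{1+\alpha+\delta}$. So (\ref{Lam}) holds with $\Lambda=A2^{n(1+2\delta)}\le AT^{1-2\delta}$. For large $T$, Lemma 4 therefore applies with $\ep\le T^{-\delta}$. For $x\in\Delta_{n-1}$, Green's formula now gives
$$|u_zv'-u_z'v|(x)=\Bigl|\int_{-\infty}^xu_z\psi_0\Bigr|\ge|f(\la)\hat\psi(\la)|-A(1+\Xi)(T^{-\delta}+2^{-n})\ge\frac c2\ .$$

Put $U=\max_{\Delta_{n-1}}|u_\la|_x$. By (\ref{triv}), we have $|v|_x\ge c/(4U)$ on $\Delta_{n-1}$. Apply (\ref{K2}) with $g=\psi_0+iv/(2T)$. The term $\|\psi_0\|_{\Delta_{n-1}}\le A16^{-n}\Xi/U$ is negligible, and we obtain
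$$\|v\|^2_{\Delta_{n-1}}\ge A^{-1}K(n)^{-2}2^nU^{-2}\ge A^{-1}T^{-\delta/5}2^{n(1-\alpha-\delta)}.$$
By Plancherel's theorem in the time variable,
\begin{equation}
\begin{split}
m_T(\Delta_{n-1})&=\frac1{2\pi T}\int_\R\bigl\|(H-\la-\tfrac i{2T})^{-1}\psi_0\bigr\|^2_{\Delta_{n-1}}d\la\\
&\ge A^{-1}T^{-1-\delta/5}\,2^{n(1-\alpha-\delta)}\,|G(2^n)\cap I'|\ .
\end{split}
\label{low}
\end{equation}

Almost surely, (\ref{reg}) holds for all large $T$. Since $\alpha+\nu\gamma^2=\nu(1-\gamma)^2$, the almost sure assertion follows from (\ref{low}) and Lemma 6 (ii), applied to all rational intervals.

For the expectation, fix $s$ as in Lemma 6 (i). Recall that $\hat\psi$ is $\F_s$-measurable. So there is an event in $\F_s$ of positive probability on which $I'$, $c$, $A$ and the lower threshold for $T$ can be taken non-random. Integrate (\ref{low}) over this event and use Lemma 6 (i). The probability that (\ref{reg}) fails decays faster than any power of $T$, so it does not affect the bound. \epf

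For the almost sure bounds, let $\gamma\uparrow\min(1,\nu^{-1/2})$ and $\delta\downarrow0$ along sequences with $\nu\gamma^2+\delta<1$. Then $\alpha\ge\nu-2\sqrt\nu\ge-1$, and $\nu(1-\gamma)^2\to\sigma$. For the expectations, take $\gamma=\min(1,(\nu+1)/(2\nu))$. Then $\alpha\ge-1$ and $\nu(1-\gamma)^2=\bar\sigma$. Finally,
$$\int(1+|x|)^p\,m_T(dx)\ge\max\bigl(\|\psi_0\|^2,\ 4^{(n-1)p}m_T(\Delta_{n-1})\bigr),\qquad P(4^{n-1})\ge m_T(\Delta_{n-1}).$$
This completes the proofs of Theorems 1 and 2.

\section{The arcsine law at the critical field.}

We now prove Theorem 3. If $\nu>1$, the spectrum is pure point, so the orbit $\{\psi_t\}$ is relatively compact. The family $\{m_T\}$ is then tight, and the assertion follows.

Let $\nu\le1$. An error in $\psi_0$ which is small in $L^2$ changes $m_T$ by a small amount in total variation, uniformly in $T$. So we may assume that $\psi_0=\psi$ has compact support. Approximating $\psi$ by $f(H)\psi$ and using Lemma 5, we see that $m_T([-T^\ep,T^{2+\ep}])\to1$ for every $\ep>0$. It remains to find the limit of $m_T((-\infty,X])$, where $X=T^{2a}$ and $0<a<1$.

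Fix a small $\delta\in(0,1-a)$. Put $d\mu_\psi=|\hat\psi|^2d\mu$ and
$$V_\la(b)=\|u_\la\|^2_{\le T^{2b}}\ ,\qquad h_T(\la)=V_\la(a)/V_\la(1-\delta)\in[0,1].$$
Let $\Gamma=\Gamma_T$ be the set of $\la\in I$ such that
\begin{equation}
T^{-\delta/10}\le\tau^\nu r_\la(\tau)^2\le T^{\delta/10}\qquad(2^{j_0}\le\tau\le T^2).
\label{G1}
\end{equation}
When $\nu=1$, we require in addition that
\begin{equation}
V_\la(1+\delta)\le(1+1/\log T)\,V_\la(1-\delta).
\label{G2}
\end{equation}
The following lemma reduces the dynamics to the shape of a single solution.

\begin{lemma}
Almost surely, as $T\to\infty$,
$$\Bigl|m_T((-\infty,X])-\int_Ih_T\,d\mu_\psi\Bigr|\le3\mu_\psi(\R\setminus\Gamma)^{1/2}+o(1).$$
If $\nu<1$ and $\delta$ is small enough, then also $\sup_\Gamma h_T\to0$.
\end{lemma}

\pf Given $\ep\in(0,1)$, choose $g\in L^1(\R)$ with $\int g=1$ and $\|g-e^{-t}1_{t>0}\|_1\le\ep$, such that $\tilde g(\xi)=\int g(t)e^{-it\xi}dt$ is supported in some interval $[-L,L]$. Up to an error $\ep+2\mu_\psi(\R\setminus\Gamma)^{1/2}$, the number $m_T((-\infty,X])$ equals
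$$\int g(t)\bigl(e^{-iTtH}1_\Gamma(H)\psi,\ e^{-iTtH}\psi\bigr)_{\le X}\,dt=\int_\Gamma\hat\psi(\la)\Theta(\la)\,\mu(d\la),$$
where
$$\Theta(\la)=\int\tilde g(T(\la-\la'))\,\overline{\hat\psi(\la')}\,(u_\la,u_{\la'})_{\le X}\,\mu(d\la').$$
It suffices to show that $\Theta=\overline{\hat\psi}\,h_T+o(1)$ on $\Gamma$. All estimates below are uniform in $\la\in\Gamma$.

By (\ref{G1}), condition (\ref{Lam}) holds for large $T$ with $2^{n-1}<T^{1-\delta}\le2^n$ and $\Lambda=T^{1-\delta/2}$. Let $J=[\la-L/T,\la+L/T]$. Lemma 4 shows that
\begin{equation}
(u_\la,u_{\la'})_{\le T^{2b}}=(1+o(1))V_\la(b)\qquad(\la'\in J,\ a\le b\le1-\delta).
\label{flat}
\end{equation}
Let $\varphi$ be the restriction of $u_\la$ to $(-\infty,T^{2-2\delta}]$. Then $\|\varphi\|^2=V_\la(1-\delta)$, and $\hat\varphi=(1+o(1))\|\varphi\|^2$ on $J$. Parseval's identity gives
\begin{equation}
\mu(J)\le(1+o(1))/V_\la(1-\delta).
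\label{up}
\end{equation}
In particular, $|\Theta|\le Ah_T$. If $\nu<1$, then (\ref{G1}) and Lemma 3 give
$$h_T\le T^{-(1-\nu)(1-\delta-a)+\delta/5+o(1)},$$
which tends to zero for small $\delta$. This settles the case $\nu<1$.

Let $\nu=1$. Take $j$ with $2^{j+1}\le T^{1+\delta}<2^{j+2}$. Let $\chi$ decrease smoothly from $1$ to $0$ across $\Delta_j$, with $|\chi'|\le C4^{-j}$ and $|\chi''|\le C16^{-j}$. Then $\chi u_\la$ belongs to the domain of $H$, its norm is at least $A^{-1}$, and (\ref{G1}) gives
$$\|(H-\la)\chi u_\la\|=\|2\chi'u_\la'+\chi''u_\la\|\le C2^{-j/2}\max_{\Delta_j}|u_\la|_x\le CT^{-1-\delta+\delta/20}.$$
So all but a fraction $o(1)$ of the spectral mass of $\chi u_\la$ lies in
$$J'=[\la-T^{-1-\delta/2},\ \la+T^{-1-\delta/2}].$$
By (\ref{G2}), we have $\|\chi u_\la-\varphi\|=o(\|\varphi\|)$, so the same is true of $\varphi$. Since $\hat\varphi=(1+o(1))\|\varphi\|^2$ on $J'$, we obtain
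$$\mu(J')\ge(1-o(1))/V_\la(1-\delta).$$
By (\ref{up}), the set $J\setminus J'$ is therefore negligible in $\Theta$. On $J'$ we have $\tilde g(T(\la-\la'))\to1$. Now (\ref{flat}) and the continuity of $\hat\psi$ give $\Theta=\overline{\hat\psi}\,h_T+o(1)$. \epf

To evaluate these integrals, we use $\Q_\la$ and $\Q_{\la,\la'}$ with $\gamma=1$, taking $s$ to be a power of $2$. Let $w_T(\la)\in[0,1]$ be $\F_{T^2}$-measurable. By (\ref{av1}) and (\ref{Z1}),
$$\E\int_Iw_T\,d\mu_\psi\le(1+CT^{-2})\,\E\int_I\frac{|\hat\psi(\la)|^2}{\pi r_\la(s)^2}\Bigl(\E^{\Q_\la}[w_T(\la)|\F_s]+\frac Cs\Bigr)d\la .$$
Suppose that $\limsup_T\E^{\Q_\la}[w_T(\la)|\F_s]\le c$ for all $s$ and $\la$, where $c$ is a constant. Use (\ref{mass}), and let first $T\to\infty$ and then $s\to\infty$. We obtain
\begin{equation}
\limsup_{T\to\infty}\E\int_Iw_T\,d\mu_\psi\le c\ .
\label{transfer}
\end{equation}
By (\ref{av2}) and (\ref{Z2}), the same implication holds for functions of two distinct energies, with $\Q_{\la,\la'}$ and $\mu_\psi\otimes\mu_\psi$. Indeed, $\mu_\psi$ has no atoms, so the expected mass of the strip $|\la-\la'|\le\eta$ tends to zero with $\eta$.

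By (\ref{tilt}), under $\Q_\la(\cdot|\F_s)$ the supremum of $|\log(\tau^\nu r_\la(\tau)^2)|$ over $2^{j_0}\le\tau\le T^2$ is $O(\sqrt{\log T})$ in probability. So (\ref{G1}) holds with probability tending to one. Put $\iota=\E\mu_\psi(\R\setminus I)$, which tends to zero as $I\uparrow\R$. If $\nu<1$, then (\ref{transfer}) gives $\limsup\E\mu_\psi(\R\setminus\Gamma)\le\iota$. Lemma 7 then shows that $m_T((-\infty,X])\to0$ in probability, as required.

Let $\nu=1$. By (\ref{tilt}), Lemma 1 and the martingale central limit theorem, the process
$$b\longmapsto\frac{\log(\tau r_\la(\tau)^2)}{\sqrt{2\log T}}\ ,\qquad\tau=\max(s,T^b),\quad0\le b\le2,$$
converges in law under $\Q_\la(\cdot|\F_s)$ to a standard Brownian motion $W$. Under $\Q_{\la,\la'}(\cdot|\F_s)$, the processes at $\la$ and $\la'$ converge to independent Brownian motions, because $\sup|\langle M_\la,M_{\la'}\rangle|$ is finite.

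By Lemma 3 (i), $\|u_\la\|^2_{\Delta_j}$ and $\rho_j(\la)$ agree up to a factor $CK_j(\la)^4$. By Lemma 3 (ii), with probability tending to one, $K_j(\la)\le\log T$ for all $j$ with $2^j\le T^2$. Consequently
$$\frac{\log V_\la(b)}{\sqrt{2\log T}}\to\max_{[0,b]}W,\qquad
\frac{\log(V_\la(b')-V_\la(b))}{\sqrt{2\log T}}\to\max_{[b,b']}W$$
jointly in law, for finitely many $0<b<b'<2$. Almost surely, the two maxima are different.

Hence $h_T(\la)$ converges in law to the indicator of the event that $W$ attains its maximum over $[0,1-\delta]$ before time $a$. By L\'evy's arcsine law, this event has probability
$$c_\delta=\frac2\pi\arcsin\sqrt{\frac a{1-\delta}}\ .$$
For two distinct energies, the limiting indicators are independent. In the same way, the probability that (\ref{G2}) fails tends to $1-\frac2\pi\arcsin\sqrt{(1-\delta)/(1+\delta)}$, which is at most $2\sqrt\delta$.

Let $S_T=\int_Ih_T\,d\mu_\psi$. Apply (\ref{transfer}) to $1-h_T$, to $h_T(\la)h_T(\la')$, and to the indicator of $I\setminus\Gamma$. We find
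$$\liminf\E S_T\ge c_\delta-\iota,\qquad\limsup\E S_T^2\le c_\delta^2,\qquad\limsup\E\mu_\psi(\R\setminus\Gamma)\le\iota+2\sqrt\delta .$$
Thus $\limsup\E(S_T-c_\delta)^2\le2\iota$. We insert these bounds into Lemma 7, and let $\delta\downarrow0$ and $I\uparrow\R$. It follows that $m_T((-\infty,X])\to\frac2\pi\arcsin\sqrt a$ in probability. Theorem 3 is proved.

\section{Remarks and applications.}

\subsection{Wave packets decay more slowly than eigenfunctions.}

Let $\nu>1$. By (\ref{mom}), the series $\sum_j2^{-j(\phi(b)+\delta)}\int_I\rho_j^b\,d\mu$ converges almost surely for all $b,\delta>0$. Since $\phi(b)/b\to1-\nu$ as $b\downarrow0$, every eigenfunction satisfies
$$\int_X^\infty|u_\la|^2dx\le X^{-(\nu-1)/2+o(1)}.$$
This is the familiar power law localization; compare \cite{DSS,M1,FL}. By Theorem 2, every wave packet develops the heavier tail $X^{-(\sqrt\nu-1)^2/2+o(1)}$.

For $p=2$, Theorems 1 and 2 locate two further thresholds inside the pure point regime.

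\begin{cor}
Consider a wave packet with non-random $f$ and $\psi$. Its mean square displacement $\int x^2|\psi_t|^2dx$ is almost surely bounded in $t$ if $\nu>9$, that is, if $F<\kappa^2/18$. It is almost surely unbounded if $\nu<9$. Its expectation is bounded if $\nu>9+4\sqrt5$, and unbounded if $\nu<9+4\sqrt5$.
\end{cor}

In particular, for $5<\nu<9$ there is a complete system of eigenfunctions with finite second moments. Nevertheless, the time averaged mean square displacement of every wave packet grows like a positive power of $T$.

\subsection{The value $\beta=2$, and what remains open.}

In the notation of the stochastic Airy operator, the critical field corresponds to $\beta=2$, and $\sigma=(\sqrt{2/\beta}-1)_+^2$. On the circle, Chhaibi and Najnudel \cite{CN} identified the limiting spectral measure of the $\beta$-ensemble, for $\beta\ge2$, with the normalized Gaussian multiplicative chaos of parameter $\sqrt{2/\beta}$. This chaos is critical at $\beta=2$. We have not used such an identification, but it explains why the constants of a logarithmically correlated field appear here. Exponentials of Brownian motion, which describe the solutions in \S5, were found as shapes of eigenvectors in a related critical model by Rifkind and Vir\'ag \cite{RV}.

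The upper bound (\ref{fixed}) holds at all large times. The lower bounds in Theorem 1, and the limit laws of Theorem 3, are proved only after averaging over time. We have also not determined the factors hidden in $T^{o(1)}$, nor the behavior exactly at the two thresholds of Corollary 1.

\end{document}
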